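# Optimal Simultaneous Safe Screening of Features and Samples by Cut Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shibagaki, Karasuyama, Hatano and Takeuchi showed that safe feature screening and safe sample screening reinforce each other. Their bounds come from slicing two duality-gap spheres. We determine how far this synergy can go for rules that use strong convexity, the coordinatewise terms of the duality gap, the KKT slacks, and upper bounds on the magnitudes of the data entries. The smallest safe region is described exactly by one inequality for each cut of the feature–sample graph, and the gap spheres follow from the trivial cut alone. Without slacks, the optimal bounds are the values of a second-order cone program of linear size. They are never worse than the earlier bounds, and on banded data they can be smaller by a factor of order $\sqrt{n+d}$. With slacks, optimal screening is coNP-hard in general. Under a uniform bound on the entries, however, a rule running in time nearly linear in $n+d$ is optimal up to a factor of 5 in that bound.

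**Keywords:** Sparse learning, Safe screening, Safe keeping, Duality gap, Network flows

## 1 Introduction

A linear model trained with an $L_1$ penalty and a hinge-type loss often depends on a small part of the data. Most coefficients vanish, and most dual variables take one of a few known values. The corresponding features and samples are called *non-active*. *Safe screening* identifies some of them, without error, before training has finished.

Safe feature screening began with El Ghaoui, Viallon and Rabbani [2], and safe sample screening with Ogawa, Suzuki and Takeuchi [3]. Both enclose the optimal solution in a region and test an optimality condition over that region. The usual region is a sphere whose radius is determined by the duality gap [4]. Shibagaki et al. [1] used one sphere in the primal space and one in the dual space. Their main result [1, Theorems 2 and 3] is a *synergy* effect: screened samples tighten the bounds for features, and screened features tighten the bounds for samples.

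Zhang et al. [5] applied the same alternation to spheres obtained along a regularization path, and Tran [9] formalized the duality between the two kinds of screening. Smaller regions are known for norm penalties [6] and for losses with favorable local curvature [7]. Under the general assumptions of [1], the best sphere we know of is the RYU ball of Tran, Elvira, Dang and Herzet [8]. Its radius is between $1/2$ and $1/\sqrt2$ times that of the gap sphere. Like the gap sphere, it allows the error of the whole problem to concentrate on any one coordinate.

In this paper we find the strongest form of the synergy. The optimality conditions can be read as a flow on the bipartite graph of features and samples. Each coordinate supplies at most its own term of the duality gap, each coordinate that moves far consumes flow, and the data entries limit the flow along the edges. This gives the following results.

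1. The cut inequalities of this flow describe the **smallest safe region** (Theorem 2).
2. A second-order cone program gives the **optimal replacement for the bounds of [1]**, for every data matrix and every set of screened coordinates. A variant also dominates the RYU balls (Theorem 4).
3. For sparse data, the optimal radius is bounded above and below by an explicit **local duality gap** (Theorem 5).
4. Coordinates help each other through their KKT slacks **before any of them is screened**. For uniformly bounded data, a fast rule exploits this optimally up to a constant (Theorem 7). Exact optimality for general data is coNP-hard (Theorem 8).

Optimality always refers to the information specified in §2.3. A rule that uses the signs of the entries, or the full shape of a particular loss, can do better, for instance by solving the problem.

Several tools are borrowed. We use Gale's flow theorem [10]. Linear systems with interval coefficients were treated by Oettli and Prager [11]. Hladík [12] described their skew-symmetric solution sets by exponentially many inequalities, and our cut inequalities are of the same type. Passing to squared variables to obtain an exact cone program is related to Kim and Kojima [13]. Exponential weights go back to Combes and Thomas [14]; see [15] for decay of sensitivity in optimization. Coordinatewise gaps have been used to guide coordinate descent [16].

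### 1.1 Notation and outline

There are $n$ samples and $d$ features, which together form $N:=n+d$ *coordinates*. We index samples by $i$, features by $j$, and arbitrary coordinates by $l,m$. We write $[t]_+:=\max\{t,0\}$ and use $\|\cdot\|$ for the Euclidean norm. Absolute values and inequalities of arrays are entrywise. The feature and sample parts of $a\in\mathbb R^N$ are $a_f$ and $a_s$.

§2 gives the formulation and the earlier bounds. §3 contains the main results, §4 applies them to safe keeping, and §5 treats slacks. §6 concludes. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem formulation

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$ and columns $X_{:j}$. As in [1], the primal and dual objectives are

$$
\begin{aligned}
P_\lambda(w)&=\lambda\Big(\|w\|_1+\tfrac12\|w\|^2\Big)+\frac1n\sum_i\ell_i(x_i^\top w),\\
D_\lambda(\alpha)&=-\frac\lambda2\sum_j\Big[\frac{|X_{:j}^\top\alpha|}{\lambda n}-1\Big]_+^2-\frac1n\sum_i\ell_i^*(-\alpha_i).
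\end{aligned}
$$

Each conjugate $\ell_i^*$ is $\gamma$-strongly convex, as for the smoothed hinge and smoothed $\varepsilon$-insensitive losses. To treat features and samples alike, put

$$
z:=\big(\sqrt\lambda\,w,\ \sqrt{\gamma/n}\,\alpha\big),\qquad
A:=\frac1{\sqrt{n\lambda\gamma}}\begin{pmatrix}0&X^\top\\-X&0\end{pmatrix},
$$

and let $\phi_j(t):=\sqrt\lambda|t|+t^2/2$ and $\phi_i(t):=\ell_i^*(-\sqrt{n/\gamma}\,t)/n$. The matrix $A$ is skew-symmetric and every $\phi_l$ is 1-strongly convex. The KKT conditions become $(Az^*)_l\in\partial\phi_l(z_l^*)$ for all $l$.

Fix a feasible pair $(\hat w,\hat\alpha)$, with scaled version $\hat z$, and define

$$
\varphi_l(t):=\phi_l(\hat z_l+t)-\phi_l(\hat z_l)-(A\hat z)_l\,t .
$$

The error $e^*:=z^*-\hat z$ solves

$$
(Ae)_l\in\partial\varphi_l(e_l)\qquad\text{for all }l. \tag{1}
$$

For any skew-symmetric $A$ and any proper closed 1-strongly convex functions $\varphi_l$, system (1) has exactly one solution, because $\partial\varphi-A$ is maximal monotone and strongly monotone.

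Let $\rho_l$ be the minimizer of $\varphi_l$. The *coordinate gap* is

$$
G_l:=-\varphi_l(\rho_l)=\phi_l(\hat z_l)+\phi_l^*((A\hat z)_l)-\hat z_l(A\hat z)_l .
$$

Strong convexity gives $G_l\ge\rho_l^2/2$. Since $\hat z^\top A\hat z=0$, the sum $G:=\sum_lG_l$ is the duality gap $P_\lambda(\hat w)-D_\lambda(\hat\alpha)$. The coordinate gaps therefore cost no more to compute than the gap itself.

### 2.2 Safe feature screening and safe sample screening

If an interval known to contain $(Az^*)_l$ lies in $\partial\phi_l(\zeta)$, then $z_l^*=\zeta$. We have $(Az)_j=X_{:j}^\top\alpha/(n\sqrt\lambda)$ and $(Az)_i=-x_i^\top w/\sqrt{n\gamma}$, so this one test covers both kinds of screening.

Suppose that earlier steps have determined $z_l^*$ for $l\in\mathcal K$, and let $\mathcal U$ be the set of remaining coordinates. Let $\tilde z$ equal $z^*$ on $\mathcal K$ and $\hat z$ on $\mathcal U$. In our scaling, the bounds of [1, Theorems 2 and 3] read

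$$
|(Az^*)_l-(A\tilde z)_l|\le\|A_{l\,\mathcal U}\|\sqrt{2G-\|e^*_{\mathcal K'}\|^2}. \tag{2}
$$

Here $\mathcal K'$ is the set of screened samples if $l$ is a feature, and the set of screened features if $l$ is a sample. The RYU balls [8, Theorem 4.1] in the two spaces are

$$
\|e_s^*-\tfrac12\rho_s\|^2\le G-\tfrac14\|\rho_s\|^2,\qquad
\|e_f^*-\tfrac12\rho_f\|^2\le G-\tfrac14\|\rho_f\|^2 . \tag{3}
$$

Both squared radii are at least $G/2$.

### 2.3 The information available to a rule

A *summary* consists of the following data:

- a symmetric matrix $M\ge0$ that vanishes on feature–feature and sample–sample pairs;
- numbers $G_l\ge0$ and *slacks* $\delta_l\ge0$ with $G_l\delta_l=0$.

A problem of the form (1) *fits* the summary if $A$ is skew-symmetric with $|A|\le M$, and each $\varphi_l:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed and 1-strongly convex with

$$
\varphi_l(0)=0,\qquad \min\varphi_l\ge-G_l,\qquad [-\delta_l,\delta_l]\subseteq\partial\varphi_l(0)\ \text{ whenever }\delta_l>0 .
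$$

These are the centered optimality systems of learning problems with a separable strongly convex penalty and smooth convex losses. The proof of (2) applies to all of them.

Our problem fits the summary formed by $M=|A|$, its coordinate gaps and its KKT slacks. For example, a feature with $\hat w_j=0$ has slack $\sqrt\lambda\,[1-|X_{:j}^\top\hat\alpha|/(\lambda n)]_+$. For the smoothed hinge loss with labels $y_i$, a sample with $\hat\alpha_i=0$ has slack $[y_ix_i^\top\hat w-1]_+/\sqrt{n\gamma}$. One may always discard the slacks by setting $\delta=0$.

## 3 Simultaneous safe screening

### 3.1 The smallest safe region

For $a\ge0$, define the *demand* of coordinate $l$ by

$$
Q_l(a):=\tfrac12a^2+\tfrac12\big[a-\sqrt{2G_l}\big]_+^2+\delta_la-G_l . \tag{4}
$$

This convex function records exactly what the summary says about a coordinate that moves.

**Lemma 1.** *If $\varphi_l$ fits the summary and $s\in\partial\varphi_l(x)$, then $sx\ge Q_l(|x|)$. Conversely, if $x\ne0$ and $sx\ge Q_l(|x|)$, then $s\in\partial\varphi_l(x)$ for some $\varphi_l$ that fits the summary.*

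Regard $F_{lm}:=e_l^*A_{lm}e_m^*=-F_{ml}$ as a flow from $m$ into $l$. By Lemma 1, the net inflow at $l$ is at least its demand. This leads to the region

$$
\Theta:=\Big\{e\in\mathbb R^N:\ \sum_{l\in T}Q_l(|e_l|)\le\sum_{l\in T,\ m\notin T}M_{lm}|e_l||e_m|\ \text{ for every set }T\text{ of coordinates}\Big\}. \tag{5}
$$

**Theorem 2.** *The region $\Theta$ is exactly the set of solutions of the problems that fit the summary. Hence $\Theta\cap\{e:e_{\mathcal K}=e_{\mathcal K}^*\}$ is safe, and it is contained in every safe region determined by the summary and the screened values.*

Taking $T$ to be the set of all coordinates gives the *trivial cut*, which implies

$$
\tfrac12\|e\|^2+\sum_l\delta_l|e_l|\le G. \tag{6}
$$

Thus $\Theta$ is compact and lies in both gap spheres. The other cuts prevent a set of coordinates from using more of the gap than it owns or can import.

Theorem 2 also determines the best screening decision, including for rules that do not work with a region. Call $l$ *screenable* if $e_l=0$ for the solution of every problem that fits the summary. This means that the summary certifies $z_l^*=\hat z_l$.

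**Corollary 3.** *A coordinate $l$ is screenable if and only if $G_l=0$ and*

$$
\max\Big\{\sum_mM_{lm}|e_m|:\ e\in\Theta,\ e_l=0\Big\}\le\delta_l . \tag{7}
$$

### 3.2 The optimal synergy bounds

The regions of [1] do not use slacks, so we first take $\delta=0$. The region $\Theta$ need not be convex, but it becomes convex in the variables $p_l=e_l^2$. For $c\in\mathbb R^N$, define

$$
\begin{aligned}
B(c):=\max_{p\ge0,\ F=-F^\top}\ &\sum_{m\in\mathcal U}|c_m|\sqrt{p_m}\\
\text{s.t. }\ &|F_{lm}|\le M_{lm}\sqrt{p_lp_m}\quad\text{for all }l,m,\\
&\textstyle\sum_mF_{lm}\ge Q_l(\sqrt{p_l})\quad\text{for all }l,\\
&p_l=(e_l^*)^2\quad\text{for }l\in\mathcal K .
\end{aligned}\tag{8}
$$

**Theorem 4.** *Let $\delta=0$. Consider any feasible pair and any set $\mathcal K$ of screened features and samples.*

*(i) Problem (8) is a second-order cone program of size $O(N+\operatorname{nnz}(M))$, where $\operatorname{nnz}$ counts nonzero entries.*

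*(ii) For every feature or sample $l$,*

$$
|(Az^*)_l-(A\tilde z)_l|\ \le\ B(A_{l:})\ \le\ \|A_{l\,\mathcal U}\|\sqrt{2G-\|e^*_{\mathcal K}\|^2}.
$$

*In particular, the new bound is at least as tight as (2).*

*(iii) For every $c$, the maximum and minimum of $c_{\mathcal U}^\top e_{\mathcal U}$ over the smallest safe region are $B(c)$ and $-B(c)$. No safe region determined by the summary and the screened values gives a better bound.*

*(iv) Add to (8) variables $e_l$ subject to $e_{\mathcal K}=e^*_{\mathcal K}$ and*

$$
e_l^2\le p_l,\qquad \sum_mF_{lm}\ge p_l-\rho_le_l+\tfrac12\rho_l^2-G_l . \tag{9}
$$

*The feasible vectors $e$ form a convex safe region. It lies in both RYU balls (3) and satisfies $|c_{\mathcal U}^\top e_{\mathcal U}|\le B(c)$ for all $c$.*

The regions shrink as $\mathcal K$ grows. By induction, alternating with these bounds screens, after each round, everything that the procedure of [1] has screened after that round. If only the slack of the tested coordinate $l$ is used, the optimal test (7) is also an instance of (8), with $p_l$ fixed to zero.

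### 3.3 A closed form for sparse data

Solving (8) for every coordinate is expensive. For sparse data, the optimal radius can be estimated by shortest paths.

Join $l$ and $m$ by an edge when $M_{lm}>0$. Let $\Lambda$ be the largest eigenvalue of the 0/1 adjacency matrix of this graph. It is at most the maximum degree. For $\theta>0$, give the edge $\{l,m\}$ the length

$$
2\operatorname{arsinh}\frac1{2\theta M_{lm}},
$$

and let $\operatorname{dist}_\theta$ be the resulting distance. The *local gap* of a nonempty set $\mathcal J$ of coordinates is

$$
\Gamma_\theta(\mathcal J):=\sum_lG_l\exp\big(-\operatorname{dist}_\theta(l,\mathcal J)\big)\ \le\ G .
$$

**Theorem 5.** *Let $\delta=0$. For every $\mathcal J$ and every $\theta>\Lambda$,*

$$
\Gamma_{1/2}(\mathcal J)\ \le\ \max_{e\in\Theta}\|e_{\mathcal J}\|^2\ \le\ \frac{2\,\Gamma_\theta(\mathcal J)}{1-\Lambda/\theta}.
$$

*In particular, if $\mathcal J$ is the set of unscreened neighbors of $l$, then*

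$$
|(Az^*)_l-(A\tilde z)_l|\le\|A_{l\,\mathcal U}\|\sqrt{\frac{2\,\Gamma_\theta(\mathcal J)}{1-\Lambda/\theta}} . \tag{10}
$$

For $\theta=2\Lambda$, the upper bound is four times the lower bound for the matrix $4\Lambda M$. As $\theta\to\infty$, the radius in (10) tends to a limit of at most $\sqrt{2G}$. Evaluating (10) takes one shortest-path search. The search may be stopped at any distance $R$, since the omitted terms total at most $G\exp(-R)$.

Formula (10) reveals a synergy that (2) lacks. Suppose that $\hat z$ already agrees with $z^*$ on $\mathcal K$, as it does once the solver works on the reduced problem. The radius in (2) then remains $\sqrt{2G}$. In (10) we may delete $\mathcal K$ from system (1), and hence from the graph. This removes paths and can reduce the radius itself.

The gain is unbounded. Suppose that $X_{ij}=0$ for $|i-j|>b$, that $M=|A|\le\mu$, and that every $G_l\le g$. Then $\Lambda\le2b+1$, and we take $\theta=4b+2$. Every edge is longer than a positive constant, and only $O(b(t+1))$ coordinates lie within $t$ edges of $\mathcal J$. The radius in (10) is therefore at most $C(b,\mu)\sqrt g$. If the gap is evenly spread, so that $G$ is of order $Ng$, then the radius $\sqrt{2G}$ and the radii in (3) are larger by a factor of order $\sqrt N$.

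## 4 Safe keeping of active features and samples

*Safe keeping* [1] certifies that a coordinate is active by enclosing $z_l^*$ in an interval that avoids the non-active values. These are $w_j=0$ for a feature and $\alpha_i\in\{0,\pm1\}$ for a sample. The gap sphere gives an interval of half-width $\sqrt{2G}$. Applying Theorems 4 and 5 to the $l$-th unit vector $\mathbf 1_l$ gives the following improvement.

**Corollary 6.** *Let $\delta=0$, $l\in\mathcal U$ and $\theta>\Lambda$. The shortest interval for $z_l^*$ determined by the summary and the screened values has endpoints $\hat z_l\pm B(\mathbf 1_l)$, and*

$$
B(\mathbf 1_l)^2\le\min\Big\{2G-\|e_{\mathcal K}^*\|^2,\ \frac{2\,\Gamma_\theta(\{l\})}{1-\Lambda/\theta}\Big\}.
$$

## 5 Slack-based simultaneous safe screening

In (2), a sample helps the features only after it has been screened. In (5), any positive slack helps, because moving that coordinate consumes part of the gap. However, the term $\delta_l\sqrt{p_l}$ is concave, so (8) is no longer a convex program.

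### 5.1 Uniformly bounded data

Suppose that $M_{ij}=\mu>0$ for every sample $i$ and feature $j$. For data with entries $\pm1$, this loses no information about magnitudes. It suffices to find bounds $\|e_f^*\|_1\le R_f$ and $\|e_s^*\|_1\le R_s$, since they give $|(Ae^*)_j|\le\mu R_s$ and $|(Ae^*)_i|\le\mu R_f$.

Start from $R_f=\sqrt{2dG}$ and $R_s=\sqrt{2nG}$, and repeat the following round.

1. Put $\pi_j:=\mu R_s$ for features and $\pi_i:=\mu R_f$ for samples. Define the convex set
$$
\mathcal B:=\Big\{a\ge0:\ Q_l(a_l)\le\pi_la_l\ \text{ for all }l,\quad \sum_l\max\{Q_l(a_l),-\pi_la_l\}\le0\Big\}.
$$
2. Compute $R_f':=\min\{R_f,\max_{a\in\mathcal B}\|a_f\|_1\}$ and $R_s':=\min\{R_s,\max_{a\in\mathcal B}\|a_s\|_1\}$.
3. Stop if $R_f'\ge\frac45R_f$ and $R_s'\ge\frac45R_s$. Otherwise replace $(R_f,R_s)$ by $(R_f',R_s')$.

On stopping, screen every feature with $\delta_j\ge\mu R_s'$ and every sample with $\delta_i\ge\mu R_f'$.

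Write $g_f:=\sum_jG_j$ and $g_s:=\sum_iG_i$. We assume that both are positive. This can be arranged by appending a zero column or row to $X$ and assigning it a small gap in the summary.

**Theorem 7.** *The rule above is safe. It screens every coordinate that is screenable from the summary in which $\mu$ is replaced by $5\mu$. It stops after $O\big(\log(ndG^2/(g_fg_s))\big)$ rounds, each of which takes $O(N\log N)$ arithmetic operations, including square roots.*

The gain is again unbounded. Suppose that all but $k$ coordinates have slack at least $\Delta$. Every $a\in\mathcal B$ satisfies (6), so one round gives $R_f',R_s'\le\sqrt{2kG}+G/\Delta$. All those coordinates are therefore screened once

$$
\mu\big(\sqrt{2kG}+G/\Delta\big)\le\Delta ,
$$

a condition that involves neither $n$ nor $d$. In contrast, when all $|A_{ij}|=\mu$, the bounds (2) start at $\mu\sqrt{2nG}$ and $\mu\sqrt{2dG}$. If the distances to the screening thresholds are $O(\Delta)$, the alternation of [1] cannot begin until $G=O\big(\Delta^2/(\mu^2\min\{n,d\})\big)$.

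### 5.2 General data

Theorem 4 allows arbitrary magnitudes, and Theorem 7 allows arbitrary slacks. Unless P = NP, no polynomial-time rule is exactly optimal for both at once.

**Theorem 8.** *Given a summary with rational entries and a sample, it is coNP-hard to decide whether the sample is screenable. This holds even if only one coordinate gap is nonzero.*

## 6 Conclusions

The synergy bounds of [1] follow from one member of a family of cut inequalities, and the whole family describes the smallest safe region. Without slacks, this yields optimal bounds for every data matrix and a closed form for sparse data. With slacks, it yields a fast rule for bounded data that is optimal up to a constant.

The results are theoretical, and we have not measured their effect on training time. They rely on strong convexity in both spaces, so they do not cover the LP-based SVM of [1]. We do not know the best constant in Theorem 7.

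## Appendix A. Proofs

We use the following form of **Gale's theorem** [10]. Let $C\ge0$ be a symmetric $N\times N$ matrix and let $q\in\mathbb R^N$. There is a skew-symmetric $F$ with $|F|\le C$ and $\sum_mF_{lm}\ge q_l$ for all $l$ if and only if

$$
\sum_{l\in T}q_l\le\sum_{l\in T,\,m\notin T}C_{lm}\qquad\text{for all }T .
$$

Thus $e\in\Theta$ if and only if there is a skew-symmetric $F$ with

$$
|F_{lm}|\le M_{lm}|e_l||e_m|,\qquad \sum_mF_{lm}\ge Q_l(|e_l|). \tag{11}
$$

### A.1 Proof of Lemma 1

Put $r:=\sqrt{2G_l}$. By (4),

$$
Q_l(a)=\begin{cases}
a^2/2-G_l&(\delta_l=0,\ a\le r),\\
a^2-ra&(\delta_l=0,\ a>r),\\
a^2+\delta_la&(\delta_l>0).
\end{cases}
$$

By reflection we may assume $x\ge0$. Let $s\in\partial\varphi_l(x)$, and consider the three cases with $a=x$.

In the first case, strong convexity gives $0=\varphi_l(0)\ge\varphi_l(x)-sx+x^2/2$. Hence $sx\ge x^2/2-G_l$.

In the second case, the minimizer $\rho$ of $\varphi_l$ satisfies $|\rho|\le r<x$. Strong monotonicity gives $s\ge x-\rho\ge x-r$.

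In the third case, $\delta_l\in\partial\varphi_l(0)$, so $(s-\delta_l)x\ge x^2$.

For the converse, let $x>0$ and set $\varphi_l(t)=+\infty$ for $t>x$. For $t\le x$, define $\varphi_l(t)$ in the three cases by

$$
\frac{t^2}2-\Big(\frac{G_l}x+\frac x2\Big)t,\qquad \frac{t^2}2-rt,\qquad \frac{t^2}2+\delta_l|t| .
$$

The minimizers are $x$, $r$ and $0$ respectively, and the minimum is $-G_l$ in each case. So $\varphi_l$ fits the summary. In each case $\partial\varphi_l(x)=[Q_l(x)/x,\infty)$, which contains $s$. ∎

### A.2 Proof of Theorem 2

Suppose that $e$ solves a problem that fits the summary. The matrix $F_{lm}=e_lA_{lm}e_m$ is skew-symmetric and satisfies the capacity constraints in (11). Its row sums are $e_l(Ae)_l$, which are at least $Q_l(|e_l|)$ by Lemma 1. Hence $e\in\Theta$.

Conversely, let $e\in\Theta$ and take $F$ as in (11). Put $A_{lm}:=F_{lm}/(e_le_m)$ if $e_le_m\ne0$, and $A_{lm}:=0$ otherwise. Then $A$ is skew-symmetric and $|A|\le M$.

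If $e_l\ne0$, then $e_l(Ae)_l=\sum_mF_{lm}\ge Q_l(|e_l|)$. Lemma 1 provides a fitting $\varphi_l$ with $(Ae)_l\in\partial\varphi_l(e_l)$. If $e_l=0$, then $(Ae)_l=0$, and we take $\varphi_l(t)=t^2/2+\delta_l|t|$. The resulting problem fits the summary and has solution $e$.

The last assertion follows by restricting to the fitting problems whose solutions have the given values on $\mathcal K$. ∎

### A.3 Proof of Corollary 3

The vector $(\sqrt{2G_m})_m$ has zero demands, so it lies in $\Theta$. Hence $G_l=0$ is necessary. Assume now that $G_l=0$. Then $[-\delta_l,\delta_l]\subseteq\partial\varphi_l(0)$ for every fitting problem, even when $\delta_l=0$.

Suppose that (7) holds. Given a fitting problem, replace $\varphi_l$ by the indicator function of $\{0\}$. This *pinned* problem also fits the summary, so its solution $e$ lies in $\Theta$ and has $e_l=0$. By (7), $|(Ae)_l|\le\delta_l$. Thus $e$ solves the original problem too, and $l$ is screenable.

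Suppose instead that some $e\in\Theta$ has $e_l=0$ and $\sum_mM_{lm}|e_m|>\delta_l$. Take the problem constructed for $e$ in A.2, and reset

$$
A_{lm}=-A_{ml}=M_{lm}\operatorname{sign}(e_m)\qquad\text{for all }m.
$$

The new problem fits the summary. Because $e_l=0$, the vector $e$ still solves its pinned version. However, $e$ violates (1) at $l$, since $\partial\varphi_l(0)=[-\delta_l,\delta_l]$. If the solution of the new problem vanished at $l$, it would solve the pinned version and hence equal $e$, a contradiction. So $l$ is not screenable. ∎

### A.4 Proof of Theorem 4

(i) For $\delta_l=0$ and $p\ge0$,

$$
Q_l(\sqrt p)=p-G_l-\max_{0\le g\le G_l}\big(\sqrt{2gp}-g\big),
$$

where the maximum is attained at $g=\min\{p/2,G_l\}$. The demand constraint in (8) is therefore equivalent to the existence of $g_l\in[0,G_l]$ with

$$
p_l-G_l+g_l-\sum_mF_{lm}\le\sqrt{2g_lp_l}.
$$

Every nonlinear term in (8) is now a geometric mean that is bounded from below or maximized. Each needs one rotated second-order cone. There are $O(1)$ such terms per coordinate and per edge.

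(iii) By (11), a vector $p$ with the prescribed values on $\mathcal K$ is feasible if and only if $(\sqrt{p_l})_l\in\Theta$. Membership in $\Theta$ does not depend on signs. We may therefore use the signs of $e^*$ on $\mathcal K$, and those of $c$ or $-c$ on $\mathcal U$. The extreme values are $\pm B(c)$, and Theorem 2 shows that they cannot be improved.

(ii) We have $(Az^*)_l-(A\tilde z)_l=A_{l\,\mathcal U}\,e^*_{\mathcal U}$, so the first inequality follows from (iii). By (6), every feasible $p$ satisfies $\sum_{m\in\mathcal U}p_m\le2G-\|e^*_{\mathcal K}\|^2$. The Cauchy–Schwarz inequality gives the second.

(iv) We apply the argument of [8] to one coordinate at a time. Using strong convexity at $e_l^*$ and then at $\rho_l$,

$$
e_l^*(Ae^*)_l\ge\varphi_l(e_l^*)+\tfrac12(e_l^*)^2\ge-G_l+\tfrac12(e_l^*-\rho_l)^2+\tfrac12(e_l^*)^2 .
$$

Hence $e=e^*$, $p_l=(e_l^*)^2$ and $F_{lm}=e_l^*A_{lm}e_m^*$ satisfy (9), so the region is safe. It is convex because it is a projection of a convex set.

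The entries of $F$ sum to zero. Summing (9) over $l$ thus gives $\|e-\rho/2\|^2\le G-\|\rho\|^2/4$, which implies both inequalities in (3). Finally, $|e_m|\le\sqrt{p_m}$ gives $|c_{\mathcal U}^\top e_{\mathcal U}|\le B(c)$. ∎

### A.5 Proof of Theorem 5

*Upper bound.* Let $e\in\Theta$. Put $\omega_l:=\exp(-\operatorname{dist}_\theta(l,\mathcal J))$ and $u_l:=\sqrt{\omega_l}\,|e_l|$. Integrating (5) for $T=\{l:\omega_l>t\}$ over $t\in(0,1)$ gives

$$
\sum_l\omega_lQ_l(|e_l|)\le\sum_{\text{edges }\{l,m\}}M_{lm}|\omega_l-\omega_m|\,|e_l||e_m| .
$$

On each edge, either both weights vanish or their logarithms differ by at most the length of the edge. In the latter case,

$$
|\omega_l-\omega_m|=2\sqrt{\omega_l\omega_m}\,\sinh\frac{|\log\omega_l-\log\omega_m|}2\le\frac{\sqrt{\omega_l\omega_m}}{\theta M_{lm}} .
$$

Since $Q_l(a)\ge a^2/2-G_l$, we obtain

$$
\tfrac12\|u\|^2-\Gamma_\theta(\mathcal J)\le\frac1\theta\sum_{\text{edges }\{l,m\}}u_lu_m\le\frac\Lambda{2\theta}\|u\|^2 .
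$$

As $\omega=1$ on $\mathcal J$, we have $\|e_{\mathcal J}\|\le\|u\|$. This proves the upper bound, and (10) follows by the Cauchy–Schwarz inequality.

*Lower bound.* We construct $p$ and $F$, starting from zero. We first describe how to send an amount $E\ge0$ across an edge from $l$ to $m$. Write $\kappa:=M_{lm}$ and $x:=\exp(-\operatorname{arsinh}(1/\kappa))$, so that $\kappa(1-x^2)=2x$. Put

$$
p':=\frac E{1+\kappa x},\qquad p'':=x^2p',\qquad f:=\kappa xp'=\kappa\sqrt{p'p''}.
$$

Add $p'$ to $p_l$, add $p''$ to $p_m$, and add $f$ to the flow from $l$ to $m$. Then

$$
f+p'=E,\qquad f-p''=\frac{x(\kappa-x)}{1+\kappa x}E=x^2E .
$$

So this step spends $E$ at $l$ and leaves $x^2E$ available at $m$. The length of the edge for $\theta=1/2$ is $-\log x^2$.

For each $l$ connected to $\mathcal J$, start with the amount $G_l$ and send it in this way along a shortest path to $\mathcal J$. Add whatever arrives to the entry of $p$ at the end of the path. After all sources have been processed,

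$$
\sum_{l\in\mathcal J}p_l\ge\Gamma_{1/2}(\mathcal J).
$$

The net inflow at each $l$ is at least $p_l-G_l$, which is at least $Q_l(\sqrt{p_l})$ by (4). By the Cauchy–Schwarz inequality, the total flow on $\{l,m\}$ has absolute value at most $M_{lm}\sqrt{p_lp_m}$. Hence $(\sqrt{p_l})_l$ satisfies (11) and lies in $\Theta$. ∎

### A.6 Proof of Theorem 7

*Safety.* The initial bounds are valid by (6). Suppose that the current bounds are valid, and put $a:=|e^*|$ and $q_l:=e_l^*(Ae^*)_l$. Then

$$
Q_l(a_l)\le q_l,\qquad |q_l|\le\pi_la_l,\qquad \sum_lq_l=0 .
$$

Hence $a\in\mathcal B$, and the new bounds are valid. A screened coordinate has $|(Ae^*)_l|\le\delta_l$, and $\delta_l>0$ because the bounds stay positive, as shown next. Therefore $e_l^*=0$.

*Cost.* The vector $(\sqrt{2G_l})_l$ always belongs to $\mathcal B$. The two bounds therefore never fall below $\sqrt{2g_f}$ and $\sqrt{2g_s}$. Their product starts at $2G\sqrt{nd}$ and is multiplied by less than $4/5$ in every round except the last. This bounds the number of rounds.

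The individual constraints of $\mathcal B$ say that $0\le a_l\le[\sqrt{2G_l}+\pi_l-\delta_l]_+$. The remaining constraint is $\sum_lf_l(a_l)\le0$, where $f_l(a):=\max\{Q_l(a),-\pi_la\}$ is convex with $O(1)$ linear or quadratic pieces. Maximizing $c^\top a$ over $\mathcal B$, for $c\ge0$, is thus a separable problem with one multiplier. For $t\ge0$, the minimizers of $f_l(a_l)-tc_la_l$ on the allowed interval form a monotone piecewise linear curve with $O(1)$ breakpoints. We sort all breakpoints, locate the piece on which the remaining constraint becomes tight (if it does), and solve one equation of degree at most two. This takes $O(N\log N)$ operations.

*Near-optimality.* Consider the last round, and let $a\in\mathcal B$ be the midpoint of the two maximizers in step 2. Put $U:=\|a_f\|_1$ and $V:=\|a_s\|_1$. The stopping condition gives

$$
U\ge\tfrac12R_f'\ge\tfrac25R_f,\qquad V\ge\tfrac12R_s'\ge\tfrac25R_s . \tag{12}
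$$

Let $q_l:=f_l(a_l)$. Then $q_l\ge Q_l(a_l)$, $|q_l|\le\pi_la_l$ and $\sum_lq_l\le0$.

Fix a set $T$. Let $\sigma U$ and $\tau V$ be the sums of $a_l$ over its features and over its samples, so that $\sigma,\tau\in[0,1]$. By (12),

$$
\sum_{l\in T}q_l\le\tfrac52\mu UV(\sigma+\tau),\qquad
\sum_{l\in T}q_l\le-\sum_{l\notin T}q_l\le\tfrac52\mu UV(2-\sigma-\tau).
$$

Moreover,

$$
\min\{\sigma+\tau,\ 2-\sigma-\tau\}\le2(\sigma+\tau-2\sigma\tau).
$$

For $\sigma+\tau\le1$ this follows from $4\sigma\tau\le(\sigma+\tau)^2\le\sigma+\tau$. The other case follows on replacing $(\sigma,\tau)$ by $(1-\sigma,1-\tau)$. Consequently

$$
\sum_{l\in T}Q_l(a_l)\le5\mu UV\big(\sigma(1-\tau)+\tau(1-\sigma)\big).
$$

This is the cut inequality (5) for the entry bound $5\mu$. So $a$ belongs to the region $\Theta$ of the enlarged summary.

Suppose that the rule does not screen feature $j$. Then $\delta_j<\mu R_s'\le2\mu V<5\mu V$. If $a_j>0$, then $j$ is not screenable from the enlarged summary, by Theorem 2. If $a_j=0$, then $a$ shows that (7) fails for that summary, and again $j$ is not screenable. The argument for samples is the same. ∎

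### A.7 Proof of Theorem 8

It is NP-hard to decide whether a graph on $2k$ vertices has a clique of size $k$. This follows from the hardness of CLIQUE [17] by adding isolated or universal vertices.

Given such a graph, associate with each vertex $v$ a set $I_v$ of size $3k+1$, consisting of the edges at $v$ and of private elements. Let $I:=\bigcup_vI_v$ and $\eta:=1/(50k^2)$. The features are the vertices and one further feature $0$. The samples are the elements of $I$ and one further sample $\star$. Set

$$
\begin{gathered}
M_{0i}=1/\eta\quad(i\in I),\qquad M_{vi}=\eta\quad(i\in I_v),\qquad M_{v\star}=1/\eta,\\
G_0=1,\qquad \delta_v=\frac{5\eta}4,\qquad \delta_\star=\frac{3k}4-\frac1{20k}.
\end{gathered}
$$

Extend $M$ symmetrically, and let all other entries of the summary be zero. By Corollary 3, the sample $\star$ is screenable if and only if

$$
W:=\max\Big\{\eta^{-1}\sum_va_v:\ a\in\Theta,\ a\ge0,\ a_\star=0\Big\}\le\delta_\star .
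$$

*Suppose that there is no $k$-clique.* Let $a$ be feasible, and let $H:=\{v:a_v>0\}$. Suppose that $H$ has $h$ vertices and spans $t$ edges.

We have $Q_i(a_i)=a_i^2$ for $i\in I$, $Q_0\ge-1$, and all other demands are nonnegative. The trivial cut therefore gives $\|a_I\|\le1$. For $v\in H$, the cut $\{v\}$ gives $a_v/\eta\le\sum_{i\in I_v}a_i-5/4$. Writing $\mathbf 1_{I_v}$ for the 0/1 vector of $I_v$, we obtain

$$
\eta^{-1}\sum_va_v\le\Big\|\sum_{v\in H}\mathbf 1_{I_v}\Big\|-\frac{5h}4=\sqrt{(3k+1)h+2t}-\frac{5h}4 .
$$

Put $R:=(5h+3k)/4\le13k/4$. Then

$$
R^2-\big((3k+1)h+2t\big)=\tfrac9{16}(h-k)^2+\big(h(h-1)-2t\big)\ge\tfrac9{16},
$$

because $H$ is not a $k$-clique. The square root above is thus at most $R-9/(32R)$. Hence $W\le3k/4-9/(104k)<\delta_\star$.

*Suppose that $H$ is a $k$-clique.* Put

$$
a_I:=\frac{1-\eta}{2k}\sum_{v\in H}\mathbf 1_{I_v},\qquad a_v:=\eta\Big(\frac34-2\eta\Big)\quad(v\in H),\qquad a_0:=2\eta,
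$$

and let the other entries be zero. Then $\|a_I\|=1-\eta$, and $\sum_{i\in I_v}a_i=2(1-\eta)$ for $v\in H$. We verify (11).

For $v\in H$ and $i\in I_v$, send the full capacity $\eta a_ia_v$ from $i$ to $v$. The inflow at $v$ is $2\eta(1-\eta)a_v=Q_v(a_v)$, which is at most $3\eta^2/2$.

Each $i\in I$ lies in at most two sets $I_v$. It therefore needs at most $a_i^2+2\eta^2a_i\le2a_i$ from feature $0$, and the capacity of that edge is $2a_i$. Send exactly the amount needed. The total outflow from feature $0$ is at most

$$
(1-\eta)^2+\tfrac32k\eta^2\le1-2\eta^2=-Q_0(a_0).
$$

So $a\in\Theta$, and $W\ge k(3/4-2\eta)=3k/4-1/(25k)>\delta_\star$.

Thus $\star$ is screenable if and only if the graph has no $k$-clique. ∎
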